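# Worst-case local epidemic peaks on commuting networks and in metropolitan areas

Claude

*Autonomous unpublished manuscript*

## Abstract

In the commuting SIR model of Moschen and Aronna, the basic reproduction number never exceeds that of the worst isolated city. This paper asks whether the peak prevalence in each city obeys the same rule. We neglect births and deaths, fix the share $\alpha<1$ of time spent at home, and start from a population that is susceptible apart from a seed of at most $\varepsilon$ in each city. Vaccination is arbitrary. On general networks the rule fails. Suppose that all isolated reproduction numbers are at most $\mathcal R>1$. As $\varepsilon\to0$, the supremum of the local peak over all networks converges to the peak of a critical travelling wave, which we estimate in closed form within a factor $5/4$. Near the threshold this value has order $(\mathcal R-1)^{3/2}$, against $(\mathcal R-1)^2$ in isolation. It is approached by long chains of cities of rapidly decreasing size. In metropolitan areas, where all commuting goes to one capital, the rule holds for small $\varepsilon$ up to an error $3/\log(1/\varepsilon)$, whatever the number and sizes of the cities. The order of this error is optimal.

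## 1 Introduction

Hospital capacity is provided city by city, while commuters carry infection between cities. A planner therefore needs to know what fraction of one city can be ill at the same time. For an isolated city with reproduction number $\mathcal R>1$ and a vanishing seed, the SIR model of Kermack and McKendrick (1927) [1] gives the peak
$$\pi(\mathcal R)=1-\frac{1+\log\mathcal R}{\mathcal R}.$$

Moschen and Aronna (2024) [2] studied vaccination in a network of cities whose residents spend the night at home and the day at work. They proved that the reproduction number of the network lies between the smallest and the largest isolated values. They also tabulated the peaks of five cities under five mobility patterns [2, Appendix C.2], and the largest entry belongs to the isolated capital. This suggests a question: **can commuting give a city a higher peak than the worst city would have on its own, and by how much?**

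The closest analytical work that we know is by Alutto, Cianfanelli, Como and Fagnani (2023) [3]. They classified the infection curves of single nodes for rank-one interaction matrices and, in a subclass, bounded a node's peak by an aggregate peak. Commuting matrices with positive transmission rates have full rank when $\alpha>0$. Rapaport and Mimouni (2022) [4] minimized the reproduction number of a two-city commuter model and left the peak for future work. Moschen and Aronna (2025) [5] described the weekly structure of optimal vaccination.

Our tools come from the theory of fronts. Thieme (1977) [6] and Diekmann (1978) [7] reduced spatial epidemics to monotone equations in cumulative variables. Existence and uniqueness of waves for such equations are classical subjects [7, 8], and we reprove the case that we need. Comparing the steepness of a solution with that of the critical wave goes back to Kolmogorov, Petrovskii and Piskunov (1937) [9], and An, Henderson and Ryzhik (2022) [10] made it quantitative. That comparison shows that steep data stay steep in a fixed medium. Here we need the reverse inequality, on all networks at once and under vaccination. It is similar in spirit to the gradient bounds of Modica (1985) [11] and of Li and Yau (1986) [12].

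### 1.1 Contributions

For small seeds and constant $\alpha<1$, without births or deaths, we obtain:

- The exact worst-case local peak over all commuting networks and vaccination strategies (Theorem 2.1).
- A proof that metropolitan areas obey the isolated bound up to an error of optimal order (Theorem 2.2 and Proposition 3.1).
- Closed-form estimates showing that, on general networks, the ratio of the worst-case peak to the isolated peak is unbounded as $\mathcal R\downarrow1$ (Theorem 3.1).

## 2 Methods

We introduce (I) the model, (II) the travelling wave that describes the worst case, and (III) the peak bounds, first for general networks and then for metropolitan areas. All proofs are in Appendices A and B.

### 2.1 Epidemiological modeling

A *network* consists of finitely many cities with populations $n_i>0$, isolated reproduction numbers $\mathcal R_0^i=\beta_i/\gamma\ge0$, and a row-stochastic commuting matrix $(p_{ij})$. The daytime population of city $k$ is $P_k^{\rm eff}=\sum_jp_{jk}n_j$. We fix $\alpha\in[0,1)$, set the birth and death rate to zero, and measure time in infectious periods, so that $\gamma=1$. The vaccination model of [2] becomes
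$$\dot S_i=-S_i(MI)_i-u_iS_i,\qquad \dot I_i=S_i(MI)_i-I_i,\qquad \dot V_i=u_iS_i,\tag{1}$$
where
$$M_{ij}=\alpha\mathcal R_0^i\delta_{ij}+(1-\alpha)\sum_{k:\,P_k^{\rm eff}>0}p_{ik}\mathcal R_0^k\,\frac{p_{jk}n_j}{P_k^{\rm eff}}.\tag{2}$$
The row sums of $M$ are
$$w_i=\alpha\mathcal R_0^i+(1-\alpha)\sum_kp_{ik}\mathcal R_0^k.$$
By [2, Theorem 2.1], the basic reproduction number satisfies $\min_iw_i\le\mathcal R_0\le\max_iw_i$.

For $0<\varepsilon<1$, an *$\varepsilon$-outbreak* is a solution of (1) on $[0,\infty)$ with
$$I_i(0)=1-S_i(0)\in[0,\varepsilon],\qquad V_i(0)=0,$$
and arbitrary locally integrable rates $u_i\ge0$. Our upper bounds therefore apply under any supply or capacity constraints.

### 2.2 The critical wave

Fix $\mathcal R>1$ and put
$$a=\alpha\mathcal R,\qquad b=(1-\alpha)\mathcal R,\qquad f(h)=1-e^{-h}.$$
Let $z\in(0,1)$ be the isolated attack rate, defined by $z=f(\mathcal Rz)$.

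Picture a chain in which the residents of city $k$ meet each other at night and meet the residents of city $k-1$ by day. Suppose that each city repeats the history of its predecessor after a lag $\tau'$. The recovered fraction of city $k$ is then $U(t-k\tau')$, where
$$U'(s)=f\big(aU(s)+bU(s+\tau')\big)-U(s),\tag{3}$$
and its prevalence is $U'(t-k\tau')$. A *wave with lag $\tau'$* is a nondecreasing solution $U:\mathbb R\to(0,z)$ of (3) with $U(-\infty)=0$ and $U(+\infty)=z$.

Define $x>0$, $\tau$ and $\lambda$ by
$$1+(x-1)e^x=\frac{\mathcal R-1}{b},\qquad \tau=\frac{e^{-x}}b,\qquad\lambda=\frac x\tau.\tag{4}$$
The first equation has a unique positive root, since its left side increases from $0$ to $\infty$. These constants satisfy
$$a+be^{\lambda\tau}=1+\lambda,\qquad b\tau e^{\lambda\tau}=1,\qquad a+be^{\ell\tau}>1+\ell\quad(\ell\ne\lambda),\tag{5}$$
where the inequality follows from strict convexity. Thus $\tau$ is the largest lag for which the linearization of (3) has a growing exponential solution.

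**Proposition 2.1.** *Up to translation, there is exactly one wave $U$ with lag $\tau$.*

We call it the *critical wave* and denote its peak by
$$\Pi(\mathcal R,\alpha)=\max_sU'(s).$$

### 2.3 The peak on general networks

**Theorem 2.1.** *Let $\mathcal R>1$, $\alpha\in[0,1)$ and $\omega>0$.*

*(i) There is $\varepsilon>0$, depending only on $\mathcal R,\alpha,\omega$, such that every $\varepsilon$-outbreak on every network with $\max_i\mathcal R_0^i\le\mathcal R$ satisfies*
$$I_i(t)\le\Pi(\mathcal R,\alpha)+\omega\qquad\text{for all } i \text{ and all } t\ge0.$$

*(ii) For every $\varepsilon\in(0,1)$ there is $k_0$ with the following property. For each $K>k_0$, some network of $K$ cities with $\mathcal R_0^i=\mathcal R$ for all $i$ has an $\varepsilon$-outbreak in which all but at most $k_0$ cities peak above $\Pi(\mathcal R,\alpha)-\omega$. This outbreak has no vaccination and is seeded only in the largest city.*

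Hence the supremum of $I_i(t)$ over all these networks, $\varepsilon$-outbreaks, cities and times converges to $\Pi(\mathcal R,\alpha)$ as $\varepsilon\to0$. Theorem 3.1 shows that $\Pi(\mathcal R,\alpha)>\pi(\mathcal R)$. The networks in (ii) have $\mathcal R_0=\mathcal R$, so the reproduction number does not detect the effect.

*Remark 2.1.* Part (i) uses only that $M$ is the sum of a diagonal matrix with entries in $[0,a]$ and a nonnegative matrix with row sums at most $b$. Consequently, $\Pi(\mathcal R,0)$ is the exact small-seed worst case for system (1) over all nonnegative matrices with row sums at most $\mathcal R$.

### 2.4 The peak in metropolitan areas

We use the commuting pattern of [2, Assumption 2.1]. No ordering of populations or transmission rates is needed.

**Assumption 2.1.** City 1 is the capital, and $p_{ij}=0$ unless $j\in\{1,i\}$.

**Theorem 2.2.** *Let $W>1$. Consider an $\varepsilon$-outbreak on a network that satisfies Assumption 2.1 and $\max_iw_i\le W$. Then*
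$$\dot I_i(t)\le\Big(W-1+\frac2t\Big)I_i(t)\qquad\text{for all } i \text{ and all } t>0.\tag{6}$$
*If $\varepsilon$ is below a threshold depending only on $W$, then also*
$$I_i(t)\le\pi(W)+\frac3{\log(1/\varepsilon)}\qquad\text{for all } i \text{ and all } t\ge0.\tag{7}$$

The upper bound for $\mathcal R_0$ found in [2] therefore also controls every local peak in a metropolitan area. If the capital has the largest transmission rate and $\mathcal R_0^1>1$, one can take $W=\mathcal R_0^1$.

## 3 Results

### 3.1 Size of the amplification

**Theorem 3.1.** *For $\mathcal R>1$ and $\alpha\in[0,1)$ we have $\Pi(\mathcal R,\alpha)>\pi(\mathcal R)$. With $x$ as in (4),*
$$\frac{\mathcal R-1-\log\mathcal R}{\mathcal R-e^{-x}+\frac14(1-e^{-x})}\le\Pi(\mathcal R,\alpha)\le\frac{\mathcal R-1-\log\mathcal R}{\mathcal R-e^{-x}}.\tag{8}$$
*The two bounds differ by a factor of at most $5/4$. As $\mathcal R\downarrow1$ with $\alpha$ fixed, the upper bound is asymptotic to $\sqrt{(1-\alpha)/8}\,(\mathcal R-1)^{3/2}$, whereas $\pi(\mathcal R)\sim(\mathcal R-1)^2/2$.*

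The following table evaluates (8) at $\alpha=0.64$, the value used in [2]. The bounds are rounded outwards.

| $\mathcal R$ | 1.05 | 1.1 | 1.2 | 1.5 |
|---|---|---|---|---|
| Lower bound for $\Pi/\pi$ | 2.11 | 1.68 | 1.40 | 1.17 |
| Upper bound for $\Pi/\pi$ | 2.58 | 2.04 | 1.66 | 1.34 |

For example, at $\mathcal R=1.05$ commuting can more than double a city's peak without changing any reproduction number.

### 3.2 Sharpness of the metropolitan bound

The order of the error in (7) is already attained with two cities.

**Proposition 3.1.** *Fix $\mathcal R>1$ and $\alpha\in[0,1)$. There is $c>0$ such that, for every small $\varepsilon$, some two-city network with Assumption 2.1 and $\mathcal R_0^1=\mathcal R_0^2=\mathcal R$ has an $\varepsilon$-outbreak with*
$$\sup_tI_2(t)\ge\pi(\mathcal R)+\frac c{\log(1/\varepsilon)}.$$
*This outbreak has no vaccination and is seeded only in the capital.*

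## 4 Discussion

When a city's residents work in a place where the epidemic is further advanced, their own epidemic can be compressed in time. Along a chain this compression accumulates, and the critical wave is its exact limit. A metropolitan area is too shallow for such accumulation. By (6), its local growth rates are almost as low as $W-1$ while the prevalence is still small.

The results concern the deterministic model with constant $\alpha$ and without demography. The extremal networks depend on the seed and have very unequal populations, so they describe a worst case and are not a forecast for a real region. We have not determined the worst peak for a prescribed number of cities, or the rate of convergence in Theorem 2.1(i).

## Appendix A. Concave profiles and a comparison principle

### A.1 Profiles

In this subsection and the next, $a\ge0$ and $b>0$ are any numbers with $a+b>1$, and $z$ is the positive root of $z=f((a+b)z)$. Let $\mathcal K$ be the set of continuous, concave, nondecreasing maps $\Psi:[0,z]\to[0,z]$ with $\Psi(r)\ge r$. For $\Psi\in\mathcal K$ put
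$$\Theta(r)=ar+b\Psi(r),\qquad G(r)=f(\Theta(r))-r.$$
The function $G$ is concave, positive on $(0,z)$ and locally Lipschitz on $(0,z]$. Moreover, $G(r)+r$ is nondecreasing and $0\le G(r)\le z-r$.

We call $\Psi$ a *profile with lag $\tau'$ for $(a,b)$* if it agrees on $(0,z]$ with the time-$\tau'$ map of $\dot r=G(r)$. In that case $\int_r^{\Psi(r)}dy/G(y)=\tau'$ for $0<r<z$. Hence $\Psi$ and $G$ are $C^1$ on $(0,z)$, with
$$\Psi'(r)G(r)=G(\Psi(r)).\tag{9}$$
The identity is a profile with lag $0$, and for it $\max G=\pi(a+b)$.

**Lemma A.1.** *A profile exists for every lag $\tau'>0$. If such a profile has $\Psi(0)=0$, then the maximal solutions of $U'=G(U)$ in $(0,z)$ are waves with lag $\tau'$. In this case $\ell=G'(0^+)$ is finite and $a+be^{\ell\tau'}=1+\ell$.*

*Proof.* For $\Psi\in\mathcal K$, let $\mathcal T\Psi$ be the time-$\tau'$ map of $\dot r=G(r)$, extended continuously to $0$. Since $G$ is concave, a convex combination of two solutions is a subsolution. Thus $\mathcal T\Psi$ is concave, and $\mathcal T$ maps $\mathcal K$ into itself. By scalar comparison it preserves order.

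The iterates of the constant map $z$ therefore decrease. They are equi-Lipschitz on compact subsets of $(0,z]$, so they converge uniformly there. By continuous dependence, their limit, extended continuously to $0$, is a profile.

Now let $\Psi(0)=0$, and let $U$ be a maximal solution in $(0,z)$. Since $U(s+\tau')=\Psi(U(s))$, it cannot reach $0$ in finite backward time. It is therefore a wave. Concavity gives $f(by)\ge f(b)y$ on $[0,1]$, so (3) implies
$$U(s)\ge f(b)\int_{s-\tau'/2}^se^{v-s}U(v+\tau')\,dv\ge f(b)\big(1-e^{-\tau'/2}\big)U(s+\tau'/2).$$
Applying this twice shows that $\Psi'(0^+)$ is finite, and $\ell=a+b\Psi'(0^+)-1$. Finally, $U'/U\to\ell$ at $-\infty$, so $\Psi'(0^+)=e^{\ell\tau'}$. ∎

### A.2 Comparison with an outbreak

For an $\varepsilon$-outbreak define
$$r_i(t)=\int_0^tI_i(s)\,ds,\qquad h_i=-\log(S_i+V_i),\qquad\eta_i=h_i(0)\le-\log(1-\varepsilon).$$
Since $S_i+V_i+I_i+r_i=1$,
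$$\dot r_i=I_i=f(h_i)-r_i,\qquad\dot h_i=\frac{S_i}{S_i+V_i}(MI)_i.$$
The ratio $S_i/(S_i+V_i)\in(0,1]$ is nonincreasing, so any weighted average of its past values is at least its present value. Hence, for each $i$ and $t$, there is $\sigma\in(0,1]$ with
$$h_i(t)=\eta_i+\sigma(Mr)_i(t),\qquad\dot h_i(t)\le\sigma(MI)_i(t).\tag{10}$$
Without vaccination, $\sigma=1$.

Call a city *active* if $I_i\not\equiv0$. The equation for $I$ is linear and cooperative and all $S_i$ are positive. An active city therefore has $I_i(t)>0$ and $r_i(t)>0$ for all $t>0$.

**Lemma A.2.** *Suppose that $M$ is the sum of a diagonal matrix with entries in $[0,a]$ and a nonnegative matrix with row sums at most $b$. Let $\delta>0$, and let $\Psi,\Theta,G,z$ belong to a profile for $(a,b+\delta)$ with any lag $\tau'\ge0$. Suppose that, at some $t_0\ge0$, every active city satisfies*
$$\eta_i<\delta\max G,\qquad r_i(t_0)<z,\qquad h_i(t_0)<\Theta(r_i(t_0)).$$
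*Then $I_i(t)\le G(r_i(t))$ for all $i$ and all $t\ge t_0$.*

*Proof.* Inactive cities satisfy the conclusion trivially. For active cities, it suffices to show that $r_i<z$ and $h_i<\Theta(r_i)$ persist. Suppose that one of these inequalities first fails at time $t>t_0$.

On $[t_0,t]$ we have $\dot r_j\le G(r_j)\le z-r_j$, so $r_j(t)<z$ for all $j$. Thus some active city $i$ has $h_i(t)=\Theta(\rho)$, where $\rho=r_i(t)\in(0,z)$. Then $I_i(t)=G(\rho)$, and (9) gives
$$\frac d{dt}\Theta(r_i)=aG(\rho)+(b+\delta)G(\Psi(\rho)).$$

Let $y\mapsto A+By$ be the tangent to $G$ at $\Psi(\rho)$. Concavity gives, at time $t$,
$$I_j-Br_j\le A\quad\text{for all } j,\qquad G(\rho)-B\rho\ge0.$$
The second inequality holds because $B\le G'(\rho)\le G(\rho)/\rho$.

We claim that $A>0$ and $\delta A+B\eta_i>0$. Certainly $A\ge G(0)\ge0$. If $A=0$, then $G(y)=By$ on $[0,\Psi(\rho)]$ with $B>0$. The concave function $\Theta$ would then equal the strictly convex function $-\log(1-(1+B)y)$ there, which is impossible. So $A>0$, which settles the claim when $B\ge0$. If $B<0$, then $A\ge\max G$ and $B\ge-1$, and the claim follows from $\eta_i<\delta\max G$.

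Now (10) yields
$$
\begin{aligned}
\dot h_i&\le\sigma\big(M(I-Br)\big)_i+B\big(\Theta(\rho)-\eta_i\big)\\
&\le a\big(G(\rho)-B\rho\big)+bA+B\big(a\rho+(b+\delta)\Psi(\rho)-\eta_i\big)\\
&=aG(\rho)+(b+\delta)G(\Psi(\rho))-(\delta A+B\eta_i)\\
&<\frac d{dt}\Theta(r_i).
\end{aligned}
$$
This is impossible at a first contact. ∎

### A.3 Comparison between waves

From now on, $a,b,z,\tau,\lambda$ are those of Section 2.2 unless stated otherwise.

**Lemma A.3.** *Every profile with lag $\tau$ for $(a,b)$ has $\Psi(0)=0$ and $G'\le\lambda$. Every wave $\tilde U$ with lag $\tau'\in(0,\tau]$ satisfies*
$$\tilde U'(s)\ge G(\tilde U(s))\left(1-\frac{1-\tau'/\tau}{e^{\mathcal R\tilde U(s)}-1}\right).\tag{11}$$

*Proof.* Suppose that $\Psi(0)>0$. Then $G(0)>0$, and $U'=G(U)$ has an increasing solution on $[0,\infty)$ with $U(0)=0$. It satisfies (3) with lag $\tau$. The function $e^{-\lambda s}U(s)$ attains a positive maximum at some $s>0$. At that point
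$$\lambda U=U'<(a+be^{\lambda\tau}-1)U=\lambda U,$$
a contradiction. So $\Psi(0)=0$. Lemma A.1 and (5) give $G'(0^+)=\lambda$, and hence $G'\le\lambda$.

Let $U$ be a wave generated by this profile. Since $(\log U')'=G'(U)\le\lambda$, we have $U'(s+v)\le e^{\lambda\tau}U'(s)$ for $0\le v\le\tau$. Put
$$\theta=U^{-1}\circ\tilde U,\qquad g(s)=\theta(s+\tau')-\theta(s)\ge0.$$
Subtracting the two wave equations gives
$$U'(\theta)(1-\theta')=f\big(aU(\theta)+bU(\theta+\tau)\big)-f\big(aU(\theta)+bU(\theta+g)\big).\tag{12}$$
Both arguments of $f$ are at least $\mathcal R\tilde U$, and $be^{\lambda\tau}=1/\tau$. Therefore
$$1-\theta'\le e^{-\mathcal R\tilde U}(1-g/\tau)_+.$$

Fix $s_0$ and let $d=\sup_{s\ge s_0}(1-\theta'(s))_+\le1$. For $s\ge s_0$ we have $g\ge\tau'(1-d)$, so
$$d\le e^{-\mathcal R\tilde U(s_0)}(1-\tau'/\tau+d).$$
Solving for $d$ and using $\tilde U'=G(\tilde U)\theta'$ gives (11) at $s_0$. ∎

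## Appendix B. Proofs

### Proof of Proposition 2.1

Lemmas A.1 and A.3 provide a wave $U$ with lag $\tau$ and $U'=G(U)$. Let $\tilde U$ be any wave with lag $\tau$, and define $\theta$ and $g$ as above. By (11), $\theta'\ge1$, so $g\ge\tau$.

Choose $s_1$ so large that $U'$ is nonincreasing on $[\theta(s_1),\infty)$. On $[s_1,\infty)$ we have $\theta'\le(z-\tilde U)/G(\tilde U)$, which is bounded because $G$ is concave. On the same half-line, (12) gives $\theta'-1\le b(g-\tau)$. Hence
$$\sup_{s\ge s_1}(\theta'-1)\le b\tau\sup_{s\ge s_1}(\theta'-1).$$
Since $b\tau=e^{-x}<1$, the wave $\tilde U$ is a translate of $U$ on $[s_1,\infty)$. Solving (3) backwards in steps of length $\tau$ extends this identity to $\mathbb R$. ∎

In particular, the profile with lag $\tau$ for $(a,b)$ is unique, and $\Pi=\max G$ for this profile.

### Proof of Theorem 2.1(i)

For $\delta>0$, choose a profile $\Psi_\delta$ with lag $\tau$ for $(a,b+\delta)$, with associated $\Theta_\delta,G_\delta,z_\delta$. By (5), the equation $a+(b+\delta)e^{\ell\tau}=1+\ell$ has no real root. Lemma A.1 therefore forces $\Psi_\delta(0)>0$. If
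$$-\log(1-\varepsilon)<\min\{\Theta_\delta(0),\ \delta\max G_\delta\},$$
then Lemma A.2 applies with $t_0=0$. It gives $I_i\le\max G_\delta$ on every network under consideration.

It remains to show that $\limsup_{\delta\to0}\max G_\delta\le\Pi$. As $\delta\to0$ we have $z_\delta\downarrow z$. By concavity, every sequence $\delta\to0$ has a subsequence along which $\Psi_\delta$ converges locally uniformly on $(0,z]$. By continuous dependence, the limit is the profile with lag $\tau$ for $(a,b)$. Hence $G_\delta\to G$ uniformly on $[\rho,z]$ for each $\rho\in(0,z)$.

On $[0,\rho]$ we have $G_\delta\le G_\delta(\rho)+\rho$, and on $[z,z_\delta]$ we have $G_\delta\le z_\delta-z$. So the upper limit is at most $\Pi+\rho$ for every such $\rho$. ∎

### Proof of Theorem 2.1(ii)

*Step 1: the network.* Take $\ell\in(\mathcal R-1,\lambda)$ and put
$$m=\frac{\ell+1-a}b\in(1,e^x),\qquad\tau'=\frac{\log m}\ell.$$
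By (5), $\tau'<\tau$, and $\tau'\to\tau$ as $\ell\uparrow\lambda$. We have $a+be^{\ell\tau'}=1+\ell$ and $b\tau'e^{\ell\tau'}<b\tau e^x=1$. Hence there is $\ell'\in(\ell,2\ell)$ with
$$a+be^{\ell'\tau'}<1+\ell'.\tag{13}$$

Label the cities $0,\dots,K-1$, with $\mathcal R_0^k=\mathcal R$ and populations proportional to $q^{2k}$, where $0<q<1$. The residents of city $0$ do not commute. In city $k\ge1$, a fraction $q$ works at home. Of the others, a share $m^{-k}$ works in city $0$ and the rest work in city $k-1$. Seed city $0$ with $\varepsilon$, and do not vaccinate.

As $q\to0$, the share of visitors in each daytime population tends to zero. By (2) and (10), the outbreak converges, uniformly on bounded time intervals, to the solution of
$$\dot r_k+r_k=f\big(ar_k+b(1-m^{-k})r_{k-1}+bm^{-k}r_0\big),\qquad r_k(0)=0\quad(k\ge1).\tag{14}$$
Here $r_0$ is the recovered fraction of an isolated outbreak, and $I_k=\dot r_k$. Each $r_k$ is nondecreasing, $1$-Lipschitz and bounded by $1$.

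System (14) does not depend on $K$. It suffices to prove that $\liminf_k\sup_t\dot r_k>\Pi-\omega$ for a suitable $\ell$. For each finite $K$, a small $q$ then gives the required network.

*Step 2: the leading edge.* Let
$$y_k(t)=bm^{-k}\int_0^te^{\ell(t-v)}r_0(v)\,dv,\qquad A_0=b\int_0^\infty e^{-\ell v}r_0(v)\,dv\in(0,\infty).$$
For $k\ge1$,
$$\dot y_k+y_k=g_k:=ay_k+by_{k-1}+bm^{-k}r_0.$$
Write $s=t-k\tau'$, so that $m^{-k}e^{\ell t}=e^{\ell s}$. Below, $C$ denotes constants independent of $k$ and $t$. Each of $g_k$, $y_{k-1}$ and $m^{-k}$ is at most $Ce^{\ell s}$. Since $h-h^2/2\le f(h)\le h$ for $h\ge0$,
$$0\le g_k-f\big(g_k-bm^{-k}y_{k-1}\big)\le C\min\{e^{\ell s},e^{2\ell s}\}\le Ce^{\ell's}.$$
As $f$ is $1$-Lipschitz on $[0,\infty)$, the errors $E_k=|r_k-y_k|$ satisfy, almost everywhere,
$$\dot E_k+E_k\le aE_k+bE_{k-1}+Ce^{\ell's},\qquad E_k(0)=0.$$
Also $E_0\le Ce^{\ell't}$. By (13) and induction on $k$, a sufficiently large constant $\Lambda$ satisfies
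$$E_k(t)\le\Lambda e^{\ell'(t-k\tau')}\qquad\text{for all } k,t\ge0.\tag{15}$$

*Step 3: convergence to a wave.* Choose $k_n\to\infty$ realizing $\liminf_k\sup_t\dot r_k$. Along a subsequence, the limits
$$v_j(s)=\lim_nr_{k_n+j}\big(s+(k_n+j)\tau'\big)\qquad(j\in\mathbb Z)$$
exist locally uniformly. By (14), the derivatives also converge, and
$$v_j(s)=\int_{-\infty}^se^{\xi-s}f\big(av_j(\xi)+bv_{j-1}(\xi+\tau')\big)\,d\xi.$$
By (15), $|v_j(s)-A_0e^{\ell s}|\le\Lambda e^{\ell's}$. Hence $D=\sup_{j,s}e^{-\ell's}|v_j(s)-v_{j-1}(s)|$ is finite, and the integral equation gives
$$D\le\frac{a+be^{\ell'\tau'}}{1+\ell'}D.$$
By (13), $D=0$.

The common function $\tilde U=v_j$ is a bounded nondecreasing solution of (3), asymptotic to $A_0e^{\ell s}$ at $-\infty$. Its limit at $+\infty$ is a positive root of $r=f(\mathcal Rr)$, so it equals $z$. The inequality $\tilde U'\le z-\tilde U$ keeps it strictly below $z$. Thus $\tilde U$ is a wave with lag $\tau'$.

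Let $r_*\in(0,z)$ maximize $G$. Applying (11) at a point where $\tilde U=r_*$ gives
$$\liminf_k\sup_t\dot r_k\ge\Pi\left(1-\frac{1-\tau'/\tau}{e^{\mathcal Rr_*}-1}\right).$$
The right side exceeds $\Pi-\omega$ when $\ell$ is close to $\lambda$. ∎

### Proof of Theorem 2.2

*Step 1: the growth bound.* Under Assumption 2.1,
$$(MI)_i=d_iI_i+c_iI_1^{\rm eff},\qquad I_1^{\rm eff}=\sum_j\frac{p_{j1}n_j}{P_1^{\rm eff}}I_j,$$
where $c_i=(1-\alpha)p_{i1}\mathcal R_0^1$ and $d_i=w_i-c_i\ge0$. Put $y_i=e^{-(W-1)t}I_i$ and $Q=e^{-(W-1)t}I_1^{\rm eff}$. Then $Q$ is a fixed convex combination of the $y_i$, and
$$\dot y_i=\xi_iQ-\kappa_iy_i,\qquad\xi_i=c_iS_i,\qquad\kappa_i=W-d_iS_i.$$
Here $\xi_i$ is nonincreasing, $\kappa_i$ is nondecreasing, and $0\le\xi_i\le\kappa_i$.

If $Q(0)=0$, then $Q\equiv0$ and (6) is immediate. Otherwise $Q>0$, and $t\dot Q<Q$ for small $t$. Let $t>0$ be any time such that $Q(s)/s$ is nonincreasing on $(0,t]$, and write $\xi=\xi_i(t)$ and $\kappa=\kappa_i(t)$. Variation of constants and the monotonicity of the coefficients give
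$$y_i(t)\ge\xi Q(t)\int_0^te^{-\kappa v}(1-v/t)\,dv.\tag{16}$$
Inserting (16) in the equation for $y_i$ and integrating by parts, we get
$$\dot y_i(t)\le\frac{\xi Q(t)}t\int_0^te^{-\kappa v}\,dv<\frac{Q(t)}t.\tag{17}$$
Averaging over $i$ gives $t\dot Q(t)<Q(t)$. Thus $t\dot Q-Q$ has no first zero, and (16) and (17) hold for all $t>0$.

Both factors of the integrand in (16) are nonincreasing. By Chebyshev's integral inequality, that integral is at least $\frac12\int_0^te^{-\kappa v}dv$. Together with (17), this gives $\dot y_i\le2y_i/t$, which is (6).

*Step 2: the peak.* Integrating (6) backwards from $t$,
$$r_i(t)\ge I_i(t)\int_0^te^{-(W-1)v}(1-v/t)^2\,dv\ge\frac{I_i(t)}{W-1+3/t}.\tag{18}$$
For the last inequality, note that $-\frac d{dv}\big[e^{-(W-1)v}(1-v/t)^3\big]$ has integral $1$ on $[0,t]$ and is at most $W-1+3/t$ times the integrand.

Let $L=\log(1/\varepsilon)$ and $t_0=L/(2W)$. Since $\frac d{dt}(I+r)\le M(I+r)$, we have $I_i+r_i\le\varepsilon e^{Wt}\le\sqrt\varepsilon$ on $[0,t_0]$. For small $\varepsilon$, this proves (7) on that interval. At $t_0$, (18) shows that every active city satisfies
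$$h_i=-\log(1-I_i-r_i)\le\frac{W(1+6/L)}{1-\sqrt\varepsilon}\,r_i<W(1+7/L)\,r_i.$$

Apply Lemma A.2 with $a=0$, $b=W$, $\delta=7W/L$ and the identity profile. Its other hypotheses hold once $\varepsilon$ is small in terms of $W$, because $\eta_i\le2\varepsilon$, $r_i(t_0)\le\sqrt\varepsilon$ and $z>\max G\ge\pi(W)$. Since $y\pi'(y)=(\log y)/y\le1/e$, we conclude that, for $t\ge t_0$,
$$I_i(t)\le\pi\big(W(1+7/L)\big)\le\pi(W)+\frac7{eL}<\pi(W)+\frac3L.\qquad∎$$

### Proof of Theorem 3.1

For the critical wave, put $H(s)=aU(s)+bU(s+\tau)$. Equation (3) can be written as
$$U'(s)=f(H(s))-\frac{H(s)}{\mathcal R}+\frac b{\mathcal R}\int_s^{s+\tau}U'(v)\,dv.\tag{19}$$
The function $f(h)-h/\mathcal R$ has maximum $\pi(\mathcal R)$, attained at $h=\log\mathcal R<\mathcal Rz$. Since $b\tau=e^{-x}$, we obtain $\Pi\le\pi(\mathcal R)+e^{-x}\Pi/\mathcal R$, which is the upper bound in (8).

The function $H$ increases from $0$ to $\mathcal Rz$, so $H(s_1)=\log\mathcal R$ for some $s_1$. By (19), $\Pi\ge U'(s_1)>\pi(\mathcal R)$.

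For the lower bound, let $\nu=-G'(z^-)\in(0,1]$. Concavity gives $G'\ge-\nu$, so
$$U'(s+v)\ge(1-\nu v)U'(s)\qquad(v\ge0).\tag{20}$$
In particular, $\Psi'\ge1-\nu\tau$. Differentiating $G=f(\Theta)-r$ at $z$ gives
$$1-\nu=(1-z)\big(a+b\Psi'(z^-)\big)\ge\mathcal R(1-z)-e^{-x}\nu.$$
The inequality $\mathcal Rz=-\log(1-z)\ge2z/(2-z)$ implies $1-\mathcal R(1-z)\le\mathcal R-1$. Hence $\nu\le(\mathcal R-1)/(1-e^{-x})$. By (4), $\tau(\mathcal R-1)=x-1+e^{-x}$, and therefore
$$e^{-x}\nu\tau\le\frac{e^{-x}(x-1+e^{-x})}{1-e^{-x}}\le\frac{1-e^{-x}}2.$$
The last inequality is equivalent to $x\le\sinh x$. Finally, (19) and (20) at $s_1$ give
$$\big(\mathcal R-e^{-x}+\tfrac12e^{-x}\nu\tau\big)U'(s_1)\ge\mathcal R\,\pi(\mathcal R),$$
which proves the lower bound in (8).

The factor $5/4$ follows from $1-e^{-x}\le\mathcal R-e^{-x}$. The asymptotic statement follows from $x\sim\sqrt{2(\mathcal R-1)/(1-\alpha)}$ as $\mathcal R\downarrow1$. ∎

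### Proof of Proposition 3.1

Seed the capital with $\varepsilon$. Put $L=\log(1/\varepsilon)$, $\eta=-\log(1-\varepsilon)$ and $\kappa=bp_{21}$. By continuous dependence, it suffices to treat the limit $n_2/n_1\to0$, in which
$$\dot r_1=f(\eta+\mathcal Rr_1)-r_1,\qquad\dot r_2=f(h_2)-r_2,\qquad h_2=\mathcal Rr_2+\kappa(r_1-r_2).$$
Scalar comparison gives $r_2\le r_1$.

Fix $\rho$ with $(\log\mathcal R)/\mathcal R<\rho<z$. The function $y=r_1+\eta/\mathcal R$ satisfies $\dot y\ge f(\mathcal Ry)-y$. Hence $r_1$ reaches $\rho$ at a time $t_1\le L/(\mathcal R-1)+O(1)$. From $f(h)\le h$ we get
$$r_1(t)\le\frac{\eta e^{(\mathcal R-1)t}}{\mathcal R-1},\qquad r_2(t)\le\frac{\kappa t\,\eta e^{(\mathcal R-1)t}}{\mathcal R-1}.$$
Thus $h_2(t_1)\le C\kappa L$, with $C$ depending only on $\mathcal R$ and $\rho$. For small $\varepsilon$ we can choose $p_{21}$ so that $\kappa=(\log\mathcal R)/(2CL)$, and then $h_2(t_1)<\log\mathcal R$.

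Since $r_2>0$ for $t>0$ and $\dot r_2\ge f(\mathcal Rr_2)-r_2$, the limit of $h_2$ is at least $\mathcal Rz>\log\mathcal R$. So $h_2=\log\mathcal R$ at some time after $t_1$. At that time $r_1\ge\rho$ and $r_2\le(\log\mathcal R)/\mathcal R$, whence
$$I_2=\pi(\mathcal R)+\frac\kappa{\mathcal R}(r_1-r_2)\ge\pi(\mathcal R)+\frac\kappa{\mathcal R}\Big(\rho-\frac{\log\mathcal R}{\mathcal R}\Big).$$
The last term is a positive constant divided by $L$. ∎
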